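# Knot selection and false discoveries in genome-wide semiparametric tests of gene and environment interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear gene and environment (G×E) interactions can be sought by fitting a partially linear single-index coefficient model at each of $M$ markers, choosing the spline knots by BIC, and applying a Bonferroni correction to chi-square score tests. We determine the factor by which knot selection multiplies the expected number of false discoveries. We assume normal errors, the identity link, orthogonally coded genotypes independent of the environment, an identified index with density bounded away from zero, $M=n^{\gamma}$, and at most $n^{1/4-\kappa}$ knots. With a fixed list of knot numbers for the genetic coefficient functions, BIC is consistent, yet the factor tends to one if and only if $\gamma\le1/2$. We give its limit for every $\gamma$. With a growing number of equally spaced knots, the limit is an explicit integer-valued step function away from its jumps, which yields the sharp minimal penalty. With polynomially many such knots, the factor is a power of $n$ whose exponent has three phases. Nested knots, in any growing number, remove the inflation.

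## 1. Introduction

The effect of a genetic variant on a trait may depend nonlinearly on several environmental exposures. Ma and Xu (2015) described such effects by a generalized partially linear single-index coefficient model. For a continuous response it reads

$$Y=m_0(X^T\beta^0)+\sum_{\ell=1}^k m_\ell(X^T\beta^0)Z_\ell+T^T\alpha^0+\epsilon. \tag{1}$$

Here $X$ holds the exposures, $T$ holds other covariates, and $Z_1,\dots,Z_k$ code the genotype at one marker. Additive and dominance scales give $k=2$. The hypothesis $H_0$ of no interaction states that $m_1,\dots,m_k$ are constant.

Ma and Xu approximated the unknown functions by splines and derived a score test of $H_0$ for deterministic numbers of knots. In their numerical work the knots are chosen by BIC. In their application, 24,364 markers are scanned one at a time in 299 subjects. This raises a question: **how many markers can be scanned before choosing the knots by BIC at each marker breaks the Bonferroni correction?**

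The usual reason for ignoring the selection step is that BIC picks the smallest candidate under $H_0$ with probability tending to one. A scan, however, is decided by events of probability about $1/M$, and on those events BIC need not pick the smallest candidate.

Selection by BIC within a score test goes back to Ledwina (1994); see also Aerts et al. (2000). The closest earlier work known to us is Kallenberg and Ledwina (1995). For a nested orthogonal series, they corrected the null distribution for the chance of selecting the second model, and a breakpoint at $\log n$ is visible in their approximation. Guerre and Lavergne (2005) found penalties that keep a specification test valid at a fixed level over a geometric grid of smoothing parameters. Kang (2021) constructed intervals and bands that hold uniformly over the number of series terms. Leeb and Pötscher (2005) explained why consistent selection does not justify naive inference. These works do not give the limiting relative error of the selected test at levels of order $n^{-\gamma}$.

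In this paper, we compute that error for the full profile procedure, with the index re-estimated for every marker and every choice of knots. We work with model (1) under the conditions in Appendix A. The main ones are normal errors, genotypes independent of the environment, an identified index with density bounded below, and at most $n^{1/4-\kappa}$ knots. In Theorem 1 and the finite case of Theorem 2, selection is consistent, so the error cannot be seen in the limiting null distribution of the statistic.

Section 2 defines the procedure. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 discusses their scope. Proofs are in Appendix A.

## 2. Estimation method

We observe $n$ independent copies of $(Y,X,Z,T)$. Write $\theta=(\beta,\alpha)$ and $U=X^T\beta^0$, and let $f$ be the density of $U$ on its support $[0,1]$. Let $U_i(\beta)$ be $X_i^T\beta$, rescaled affinely so that its sample range is $[0,1]$.

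For each $K$, fix a partition of $[0,1]$ into $K$ subintervals, and let $S_K$ be the space of splines of order $q$ on it. Two schemes are of special interest. The knots are *equally spaced* if all subintervals have length $1/K$. They are *nested* if each partition refines the previous one, as when a longest subinterval is bisected at each step.

The function $m_\ell$ is fitted in $S_{K_\ell}$. For the genetic coefficient functions we write

$$K_\ell=N+j_\ell,\qquad 0\le j_\ell\le J,\qquad \ell=1,\dots,k,$$

and put $\mathbf j=(j_1,\dots,j_k)$, $|\mathbf j|=\sum_\ell j_\ell$ and $\mathbf K=(K_0,\dots,K_k)$. The number $K_0$ for the main effect has its own candidate set.

With $Z_{i0}=1$, let $\Pi(\mathbf K,\beta)$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $\{\sum_{\ell=0}^k s_\ell(U_i(\beta))Z_{i\ell}\}_{i\le n}$ with $s_\ell\in S_{K_\ell}$. Let $\Pi^0(K_0,\beta)$ be the same projection with $s_1,\dots,s_k$ constant. Put $\mathbf r(\alpha)=(Y_i-T_i^T\alpha)_{i\le n}$. The pair $(\hat{\mathbf K},\hat\theta)$ minimizes

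$$|\{I-\Pi(\mathbf K,\beta)\}\mathbf r(\alpha)|^2+\lambda\sum_{\ell=0}^kK_\ell. \tag{2}$$

For errors of unit variance and $\lambda=\log n$, this is profile estimation with the BIC of Ma and Xu (2015). We allow any $\lambda\ge\log n$. Their score statistic becomes

$$\mathcal T_n=\frac{|(\Pi-\Pi^0)\mathbf r(\hat\alpha)|^2}{\hat\sigma^2},\qquad \hat\sigma^2=n^{-1}|(I-\Pi^0)\mathbf r(\hat\alpha)|^2, \tag{3}$$

with the projections evaluated at $(\hat{\mathbf K},\hat\beta)$.

Let $V_j$ be the functions in $S_{N+j}$ with mean zero under $f$, and let $P_j$ be the projection onto $V_j$ in $L^2(f)$. The dimension of $V_j$ is $d_j=N+j+q-2$. Put $d_{\mathbf j}=\sum_\ell d_{j_\ell}$, so that $d_{\mathbf 0}=kd_0$. The p-value $p$ refers $\mathcal T_n$ to the chi-square law with $d_{\hat{\mathbf j}}$ degrees of freedom.

## 3. Hypothesis tests

Fix $a\in(0,1)$ and let $a_n=a/M$ be the Bonferroni level. Under $H_0$, define the *inflation factor*

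$$I_n=P(p\le a_n)/a_n .$$

Among $M$ null markers with the same law, the expected number of false discoveries is $aI_n$, whatever the dependence between markers. If $J=0$, Lemmas 1 and 2 give $I_n\to1$. Any inflation is therefore due to selection among the spaces being tested.

**1. A fixed list of knot numbers.** Let $u=(u_1,\dots,u_k)$ be uniform on the unit sphere of $V_{j_1}\oplus\dots\oplus V_{j_k}$. For $g\ge0$, define

$$\pi_{\mathbf j}(g)=P\Big\{g\big(\|u_\ell\|^2-\|P_iu_\ell\|^2\big)>j_\ell-i\ \text{ for all }\ell\text{ and all }0\le i<j_\ell\Big\}.$$

In particular, $\pi_{\mathbf 0}=1$.

**Theorem 1.** *Under $H_0$ and Conditions (C1)–(C5), suppose that $N$ and $J\ge1$ are fixed and $2\log M/\lambda\to g$. Then $P(\hat{\mathbf j}=\mathbf 0)\to1$, and*

$$P(p\le a_n,\ \hat{\mathbf j}=\mathbf j)/a_n\to\pi_{\mathbf j}(g),\qquad I_n\to I(g)=\sum_{\mathbf j}\pi_{\mathbf j}(g).$$

*We have $I(g)=1$ for $g\le1$. For $g>1$,*

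$$1<1+kP\{\mathrm{Beta}(1/2,kd_0/2)>1/g\}\le I(g)\le\#\{\mathbf j:|\mathbf j|<g\}. \tag{4}$$

*The lower bound equals $I(g)$ if $g\le2$ and $V_0\subset V_1$.*

**Remark.** For BIC and $M=n^\gamma$, we have $g=2\gamma$. The threshold is thus $M=\sqrt n$, for every spline order and knot placement. The minimal safe penalty is $2\log M$. It has the form of the risk inflation penalty of Foster and George (1994), but $M$ here counts separate tests, each involving only finitely many genetic models.

**2. A growing number of equally spaced knots.** Define

$$\rho=\rho_q=\int_0^1\frac{\sum_{h\in\mathbb Z}(x+h)^{-4q}}{\{\sum_{h\in\mathbb Z}(x+h)^{-2q}\}^2}\,dx\in(0,1).$$

Let $x_{\mathbf j}$ be the upper $a_n$ quantile of $\chi^2_{d_{\mathbf j}}$, and put

$$t_n=x_{\mathbf 0}-d_{\mathbf 0},\qquad \tau_n=\frac{(1-\rho)\,t_n}{k\lambda}.$$

**Theorem 2.** *Under $H_0$ and Conditions (C1)–(C5), suppose that the knots are equally spaced, $J=N\to\infty$, and $\tau_n\to\tau\in[0,\infty]$.*

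*(i) For every integer $0\le m<\tau$, $\liminf I_n\ge(1+m)^k$. In particular, $I_n\to\infty$ if $\tau=\infty$.*

*(ii) If $\tau$ is finite and not a positive integer, then $P(\hat{\mathbf j}=\mathbf 0)\to1$ and*

$$I_n\to(1+\lfloor\tau\rfloor)^k .$$

*Given $p\le a_n$, the vector $\hat{\mathbf j}$ is then asymptotically uniform on $\{0,\dots,\lfloor\tau\rfloor\}^k$.*

**Remark.** The correction is asymptotically exact when $\tau<1$ and fails when $\tau>1$. Hence $(1-\rho)t_n/k$ is the sharp minimal penalty. By Lemma 2, it is asymptotic to $2(1-\rho)(\log M)/k$ when $N\ll\log M$, and to $2(1-\rho)\{N(\log M)/k\}^{1/2}$ when $N\gg\log M$.

The theory of Ma and Xu takes the number of knots to grow as a power of $n$. For BIC this gives $\tau=\infty$, and the next theorem gives the rate of divergence.

**Theorem 3.** *Under $H_0$ and Conditions (C1)–(C5), suppose that the knots are equally spaced, $\lambda=\log n$, $J=N=n^{\nu+o(1)}$ and $M=n^{\gamma+o(1)}$, with $\nu,\gamma>0$. Then $I_n=n^{\Psi+o(1)}$, where*

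$$\Psi=\begin{cases}\gamma,& 2\gamma\le k\nu(1-\rho),\\[3pt] \gamma-\dfrac{\{\sqrt{2\gamma}-\sqrt{k\nu(1-\rho)}\}^2}{2\rho},& k\nu(1-\rho)\le2\gamma\le \dfrac{k\nu}{1-\rho},\\[8pt] k\nu/2,&2\gamma\ge \dfrac{k\nu}{1-\rho}.\end{cases}$$

**3. Nested knots.** Nesting does not help when $N$ is fixed, by Theorem 1. It does as soon as $N$ grows.

**Theorem 4.** *Under $H_0$ and Conditions (C1)–(C5), if the knots are nested and $J=N\to\infty$, then $I_n\to1$.*

**Corollary 1.** *Suppose that the $M$ markers are independent, identically distributed and independent of $(Y,X,T)$. In the setting of Theorem 1, 2(ii) or 4, let $I=\lim I_n$. Then the number of discoveries converges in law to a Poisson variable with mean $aI$, and the family-wise error rate tends to $1-e^{-aI}$.*

## 4. Numerical illustrations

The numbers below evaluate the limiting formulas. They are not simulation results.

**Example 1 (Few knots).** Take cubic splines, $k=2$ and $N=1$, so that the smallest candidate has no interior knot. Then $d_0=3$, and

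$$P\{\mathrm{Beta}(1/2,3)>y\}=1-\tfrac{15}8\sqrt y\,(1-2y/3+y^2/5).$$

For BIC and $M=n$, the limit is $I\approx1.10$. The dimensions $n=299$ and $M=24{,}364$ correspond to $\gamma\approx1.77$, where (4) gives $I\ge1.35$. At that exponent, more than a quarter of the false discoveries use extra knots, although the fraction of all null markers that do so tends to zero.

**Example 2 (Logarithmically many knots).** We have $\rho_2\approx0.87$ for linear splines and $\rho_4\approx0.94$ for cubic splines. Use BIC with equally spaced knots, $M=n^\gamma$, $N\to\infty$ and $N/\log n\to b$. By Theorem 2 and Lemma 2(ii), the correction is valid for $\gamma<\gamma^*(b)$ and fails for $\gamma>\gamma^*(b)$, where

$$\gamma^*(b)=\frac k2\left[\frac1{1-\rho}-b\log\Big\{1+\frac1{b(1-\rho)}\Big\}\right].$$

This function decreases from $k/\{2(1-\rho)\}$ at $b=0$ to zero at $b=\infty$. For $k=2$ and finite $b$, the limiting factor steps through $1,4,9,\dots$ as $\gamma$ increases.

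**Example 3 (Polynomially many knots).** For cubic splines, $k=2$, $N\asymp n^{1/9}$ and $M=n$, Theorem 3 gives $\Psi\approx0.10$. The $n^{o(1)}$ factor can dominate at realistic sample sizes, so this describes only the order of growth.

## 5. Discussion

Consistent selection of the knots does not by itself justify genome-wide p-values. The results give three remedies: fix the genetic knots in advance, raise the penalty above the thresholds in Theorems 1 and 2, or use a growing number of nested knots.

We have treated only the identity link with normal errors, the case most favourable to chi-square calibration. Binary responses, gene–environment dependence, and index densities that vanish at the ends of their support are not covered. Nor do we determine the limit when $\tau$ is a positive integer.

## Appendix A

### A.1. Conditions and notation

**(C1)** The error $\epsilon$ is $N(0,1)$ and independent of $(X,Z,T)$. The vectors $X$ and $T$ are bounded. The density $f$ is Lipschitz and bounded away from zero on $[0,1]$.

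**(C2)** The function $m_0$ has $r$ continuous derivatives, where $2\le r\le q$.

**(C3)** The vector $Z$ is bounded and independent of $(X,T)$, with $EZ=0$ and $EZZ^T=I$. Standardized orthogonal scales (Cockerham, 1954) satisfy these moment conditions.

**(C4)** The parameter $\theta$ ranges over a compact set $\Theta\ni\theta^0$, on which
$$E\,\mathrm{Var}\{m_0(U)+T^T(\alpha^0-\alpha)\mid X^T\beta\}\ge c|\theta-\theta^0|^2 .$$

**(C5)** Let $L=n^{1/4-\kappa}$ for a fixed $\kappa>0$. The candidates for $K_0$ lie in $[n^{1/(2r+1)},L]$. Also $J=O(N)$ and $N+J\le L$. The subintervals of the $K$th partition have lengths in $[c/K,C/K]$, and distinct knots of partitions with $K\le L$ are at least $c/L^2$ apart. Finally, $\lambda\ge\log n$, $M\to\infty$ and $\log M=O(\log n)$.

Equal spacing and successive bisection both satisfy the requirements on the partitions. Condition (C4) is a quantitative form of identifiability.

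Below, $c$ and $C$ are positive constants that may change. "With high probability" (w.h.p.) means with probability $1-O(n^{-A})$ for any prescribed $A$, with constants allowed to depend on $A$. Put $e_n=n^{-\kappa}\sqrt N$.

### A.2. Reduction to Gaussian quadratic forms

Let $H_0^*\subset L^2(f)$ be the piecewise polynomials of order $q$ on the common refinement of all candidate partitions. Given independent standard Gaussian vectors $W_1,\dots,W_k$ in $H_0^*$, put

$$Q_{\ell j}=\|P_jW_\ell\|^2,\qquad Q_{\mathbf j}=\sum_\ell Q_{\ell j_\ell}\sim\chi^2_{d_{\mathbf j}} .$$

Define the nonempty set of nearly optimal choices

$$\mathcal N=\{\mathbf j:\ Q_{\ell j_\ell}-\lambda j_\ell\ge Q_{\ell i}-\lambda i-e_n\ \text{ for all }\ell,i\}.$$

**Lemma 1.** *Under $H_0$ there are such vectors for which, w.h.p., $\hat{\mathbf j}\in\mathcal N$ and $|\mathcal T_n-Q_{\hat{\mathbf j}}|\le e_n$. For any fixed number of markers as in Corollary 1, the vectors attached to different markers can be taken independent.*

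**Proof.** Put $\delta=(L\log n/n)^{1/2}$ and $\eta=L\delta$. Let $\mu$ denote the true regression function, or its vector of values.

*Step 1: a rate for $\hat\theta$.* Consider the functions $F=\sum_{\ell=0}^k s_\ell(X^T\beta)Z_\ell$, where each $s_\ell$ has at most $L$ free knots. Consider also the cone of functions $F+T^T\alpha-\omega\mu$, with $\alpha$ and $\omega$ unrestricted. These have $O(L)$ real parameters.

At $2n$ given points, fix the signs of the differences between the index values and the knots. In the truncated power basis, each function value is then a polynomial of bounded degree in the parameters. Now $m\ge w$ polynomials of degree at most $D$ in $w$ variables have at most $(8eDm/w)^w$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Apply this first to those differences, and then to comparisons of the values with a grid of mesh $1/n$. It follows that the value vectors, clipped to a fixed bounded interval, have a sup-norm $1/n$-net of size $\exp(CL\log n)$.

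Apply this net to the unit vectors of the cone. A Gaussian union bound gives, w.h.p.,

$$|\epsilon^Tv|\le C(L\log n)^{1/2}|v|\quad\text{for every value vector }v\text{ of the cone.} \tag{A.1}$$

Choose $s\in S_{K_0}$ with $\|s-m_0\|_\infty\le CK_0^{-r}$ (de Boor, 2001). W.h.p. the extreme $U_i$ lie within $C\log n/n$ of $0$ and $1$. Hence each candidate model at $\theta^0$ contains a vector $\mu^*$ with $|\mu^*-\mu|^2\le CL$. The least squares fit $\hat\mu$ satisfies $|Y-\hat\mu|\le|Y-\mu^*|$, so (A.1) gives $|\hat\mu-\mu|^2\le CL\log n$.

Let $[F]$ be $F$ clipped at a constant that bounds $|\mu-T^T\alpha|$ on $\Theta$. Clipping can only decrease $|F+T^T\alpha-\mu|$. For a class bounded by $B$, Theorem 11.2 of Györfi et al. (2002) states that

$$P(\exists\varphi:\|\varphi\|>2\|\varphi\|_n+y)\le3\,E\mathcal C\,\exp\{-ny^2/(288B^2)\},$$

where $\mathcal C$ is the empirical $L^2$ covering number on $2n$ points at radius $\sqrt2y/24$. Taking $y=C\delta$ shows that, w.h.p., $[\hat F]+T^T\hat\alpha-\mu$ has population norm at most $C\delta$. Since $[F]$ depends only on $(X^T\beta,Z)$, Conditions (C3) and (C4) give $|\hat\theta-\theta^0|\le C\delta$.

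From now on, $\theta$ ranges over this ball. On it, $U_i(\beta)$ is Lipschitz in $\beta$ and $|U_i(\beta)-U_i|\le C\delta$.

*Step 2: the Gaussian vectors.* Let $H=\bigoplus_{\ell=0}^kH_0^*Z_\ell$. By (C3), this sum is orthogonal in the population norm. Define $\mathsf Eh=n^{-1/2}\{h(U_i,Z_i)\}_{i\le n}$.

The squares of an orthonormal basis of $H$ sum pointwise to at most $CL^2$, by the separation of the knots. The matrix Bernstein inequality (Tropp, 2012) gives $\|\mathsf E^*\mathsf E-I\|\le CL(\log n/n)^{1/2}\le\eta$ w.h.p. Thus the isometry $\mathsf J=\mathsf E(\mathsf E^*\mathsf E)^{-1/2}$ satisfies $\|\mathsf E-\mathsf J\|\le\eta$. Off this event, let $\mathsf J$ be any isometry.

Given the design, $\mathsf J^*\epsilon$ is standard Gaussian in $H$. Let $W_1,\dots,W_k$ be its blocks with $\ell\ge1$. For several markers, include all their codes in $H$. The blocks remain orthogonal, which gives the asserted independence.

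*Step 3: moving the index.* Define $\mathsf E_\beta$ like $\mathsf E$, with $U_i(\beta)$ in place of $U_i$. On each subinterval $\Delta$ of the $K$th partition, a spline $\varphi\in S_K$ satisfies $\sup_\Delta|\varphi'|^2\le CK^3\int_\Delta\varphi^2$. W.h.p. each subinterval contains at most $Cn/K$ of the $U_i$, and $\delta=o(1/L)$. Summing over subintervals gives, on every candidate model space,

$$\|\mathsf E_\beta-\mathsf E\|\le C\eta,\qquad\|\mathsf E_\beta-\mathsf E_{\beta'}\|\le CL|\beta-\beta'| .$$

The images of a model space under $\mathsf E_\beta$ and $\mathsf J$ therefore have projections within $C\eta$ of each other. Let $\mathsf A(\beta)=\Pi-\Pi^0$, and let $\mathsf A_*$ project onto $\mathsf J(\bigoplus_{\ell\ge1}V_{j_\ell}Z_\ell)$. Then

$$\|\mathsf A(\beta)-\mathsf A_*\|\le C\eta,\qquad|\mathsf A_*\epsilon|^2=Q_{\mathbf j},$$

and $\mathsf A(\beta)$ is $CL$-Lipschitz in $\beta$.

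The difference $\mathsf A(\beta)-\mathsf A_*$ has rank $O(L)$. Use Gaussian concentration with a union bound over the candidates and an $n^{-2}$-net of the ball. Both sets have polynomial size, so w.h.p.

$$|\{\mathsf A(\beta)-\mathsf A_*\}\epsilon|\le C\eta\sqrt L\quad\text{for all }\mathbf K,\beta .$$

*Step 4: the main effect.* Under $H_0$, the vector $\mathbf r(\alpha)$ equals $\epsilon+\mathbf v(\theta)$ plus a vector in the range of $\Pi^0$, where

$$v_i(\theta)=m_0(U_i)-s(U_i(\beta))+T_i^T(\alpha^0-\alpha),\qquad|v_i(\theta)|\le C\delta .$$

The vector $\mathbf v(\theta)$ depends only on the $(X_i,T_i)$. Condition on these, and apply Hoeffding's inequality to the centred variables $Z_{i\ell}$, using the same net. W.h.p., for every $\varphi$ in fixed orthonormal bases of the $V_j$,

$$\Big|n^{-1/2}\sum_i\varphi(U_i)Z_{i\ell}v_i(\theta)\Big|\le C\delta\sqrt{\log n}.$$

Hence $|\mathsf A(\beta)\mathbf v|\le C\delta\sqrt{L\log n}+C\eta\sqrt n\,\delta$.

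*Step 5: conclusion.* Write $S=|\mathsf A(\beta)\mathbf r(\alpha)|^2$. Steps 3 and 4 give $|\sqrt S-\sqrt{Q_{\mathbf j}}|\le Cn^{-2\kappa}\log n$, uniformly in $\mathbf K$ and $\theta$. W.h.p. every $Q_{\mathbf j}$ is at most $C(N+\log n)$. Thus $|S-Q_{\mathbf j}|\le e_n/2$.

The first term of (2) is $|(I-\Pi^0)\mathbf r(\alpha)|^2-S$, and $\Pi^0$ does not depend on $\mathbf j$. Holding $(\hat K_0,\hat\theta)$ fixed and changing one $j_\ell$ shows that $\hat{\mathbf j}\in\mathcal N$.

Finally, (A.1) and $|\mathbf v|\le C\sqrt n\,\delta$ give $\hat\sigma=1+O(\delta)$. Dividing $S$ by $\hat\sigma^2$ therefore changes it by $o(e_n)$. ∎

Define

$$R^+=\{Q_{\mathbf j}\ge x_{\mathbf j}-e_n\text{ for some }\mathbf j\in\mathcal N\},\qquad R^-=\{Q_{\mathbf j}>x_{\mathbf j}+e_n\text{ for all }\mathbf j\in\mathcal N\}.$$

By Lemma 1, w.h.p. $R^-$ implies $p\le a_n$, which implies $R^+$. It suffices to estimate $P(R^\pm)$.

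### A.3. Two auxiliary lemmas

Put $B_{\mathbf j}=\{Q_{\mathbf j}>x_{\mathbf j}\}$, an event of probability exactly $a_n$. Define

$$\Lambda_d(t)=\tfrac12\{t-d\log(1+t/d)\}=\tfrac12\int_0^t\frac{y\,dy}{d+y}.$$

**Lemma 2.**

*(i) For fixed $c>0$, $P(|Q_{\mathbf j}-x_{\mathbf j}|\le n^{-c}\sqrt N)=o(a_n)$, uniformly in $\mathbf j$.*

*(ii) $\Lambda_{d_{\mathbf 0}}(t_n)\sim\log M$. Hence $t_n/\sqrt N\to\infty$ and $\min(t_n^2/N,t_n)\asymp\log M$. If $N$ is fixed or $|\mathbf j|=o(N)$, then $x_{\mathbf j}-d_{\mathbf j}\sim t_n$, and given $B_{\mathbf j}$, $(Q_{\mathbf j}-d_{\mathbf j})/t_n\to1$ in probability.*

*(iii) If $N\to\infty$, then for large $n$, $x_{\mathbf j'}-x_{\mathbf j}\le\lambda(|\mathbf j'|-|\mathbf j|)$ whenever $|\mathbf j'|\ge|\mathbf j|$.*

**Proof.** (i) The log-density of $\chi_d$ has derivative $(d-1)/y-y\ge-2(y-\sqrt{d-1})_+$. Integrating the density over $[y,y+h]$, with $1/h=2\{1+(y-\sqrt{d-1})_+\}$, shows that the hazard rate at $y$ is at most $e/h$. Gaussian concentration gives

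$$\sqrt{x_{\mathbf j}}\le\sqrt{d_{\mathbf j}}+\{2\log(1/a_n)\}^{1/2}. \tag{A.2}$$

The hazard rate near $\sqrt{x_{\mathbf j}}$ is therefore $O(\sqrt{\log n})$. On the square-root scale, the interval in (i) has length $O(n^{-c})$, which proves (i).

(ii) By Stirling's formula, the density of $\chi_d$ at $\sqrt{d+t}$ is of order $(1+t/d)^{-1/2}e^{-\Lambda_d(t)}$. The hazard bound and Chernoff's bound then give $\log P(\chi^2_d>d+t)\sim-\Lambda_d(t)$ whenever $t/\sqrt d\to\infty$. Convexity gives $\Lambda_d(bt)\ge b\Lambda_d(t)$ for $b>1$. The integral formula gives $\Lambda_{d_{\mathbf j}}(t)\sim\Lambda_{d_{\mathbf 0}}(t)$ in the stated cases. These facts imply (ii).

(iii) The density of $\chi^2_{d+1}/(d+1)$ divided by that of $\chi^2_d/d$ is $\{1+O(1/d)\}(ye^{1-y})^{1/2}$. This is at most one for $y\ge1+C/\sqrt d$. So $x_{\mathbf j}/d_{\mathbf j}$ is nonincreasing in $|\mathbf j|$ for large $n$. By (A.2), $x_{\mathbf 0}/d_{\mathbf 0}=o(\log n)$, which proves (iii). ∎

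Every $\mathbf j'\in\mathcal N$ satisfies $Q_{\mathbf j'}-\lambda|\mathbf j'|\ge Q_{\mathbf j}-\lambda|\mathbf j|-ke_n$. When $N\to\infty$, part (iii) therefore gives the implication

$$Q_{\mathbf j}>x_{\mathbf j}+(k+1)e_n\ \text{ and }\ \mathbf j'\ge\mathbf j\text{ coordinatewise for all }\mathbf j'\in\mathcal N\quad\Longrightarrow\quad R^- . \tag{A.3}$$

**Lemma 3.** *For equally spaced knots and $N\to\infty$, $\operatorname{tr}(P_iP_j)=\rho N+o(N)$, uniformly over $i\ne j$ in $[0,\sqrt N]$.*

**Proof.** Multiplication by $\sqrt f$ maps $L^2(f)$ isometrically onto $L^2[0,1]$. For $s=\sum_b\gamma_bB_b$ in the B-spline basis of $S_K$, choose $y_b$ in the support of $B_b$. Stability of that basis (de Boor, 2001) gives

$$\Big\|\sqrt f\,s-\sum_b\gamma_b\sqrt{f(y_b)}B_b\Big\|\le C\|s\|/K .$$

So the projections onto $\sqrt fS_K$ and $S_K$ differ by $O(1/K)$ in operator norm. Centring, and passing to periodic splines, are changes of bounded rank. Up to $O(1)$, we may thus compute the trace for periodic splines in $L^2[0,1]$.

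We use their Fourier description; see Golomb (1968). The $q$th derivative of a periodic spline is a sum of point masses at the knots. Its Fourier coefficients are therefore $K$-periodic. In the Fourier basis, the projection has entries

$$1\{h\equiv h'\bmod K\}\,\phi(h/K)\phi(h'/K),\qquad \phi(x)=x^{-q}\Big\{\sum_{m\in\mathbb Z}(x+m)^{-2q}\Big\}^{-1/2},$$

with $\phi(0)=1$ and $\phi=0$ at the other integers. The function $\phi^2$ is continuous, $|\phi(x)|\le C(1+|x|)^{-q}$, and $\int_{\mathbb R}\phi^4=\rho$.

Let $K=N+i$ and $K'=N+j$. The terms of the trace with $h=h'$ form a Riemann sum equal to $N\int\phi^4+o(N)$. The other terms require $h-h'$ to be a nonzero multiple of

$$\operatorname{lcm}(K,K')\ge KK'/|i-j|\ge N^{3/2}.$$

They contribute at most $CN\sum_{m\ge1}(m\sqrt N)^{-2q}=o(N)$. ∎

The next two proofs use the following representation. Given $B_{\mathbf j}$,

$$W_\ell=\sqrt{Q_{\mathbf j}}\,u_\ell+W_\ell^\perp, \tag{A.4}$$

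where $u$ is uniform on the unit sphere of $\bigoplus_\ell V_{j_\ell}$ and $W_\ell^\perp$ is standard Gaussian on the orthogonal complement of $V_{j_\ell}$. The variables $Q_{\mathbf j},u,W^\perp$ are independent. Reducing a tail probability to a spherical measure in this way goes back to Hotelling (1939).

### A.4. Proof of Theorem 1

Unconditionally, the $Q_{\ell i}$ are tight and $\lambda\to\infty$. So $\mathcal N=\{\mathbf 0\}$ with probability tending to one.

Given $B_{\mathbf j}$, Lemma 2(ii) shows that $Q_{\mathbf j}/\lambda\to g$ in probability. By (A.4),

$$(Q_{\ell j_\ell}-Q_{\ell i})/\lambda=g(\|u_\ell\|^2-\|P_iu_\ell\|^2)+o_p(1).$$

For $i>j_\ell$, the leading term is nonnegative and so exceeds $j_\ell-i$.

For $i<j_\ell$, the form $\|u_\ell\|^2-\|P_iu_\ell\|^2$ is not constant on the sphere. It vanishes at the centred linear function, and it equals one at a unit vector of $V_{j_\ell}\cap V_i^\perp$, which exists by counting dimensions. Ties therefore have probability zero.

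It follows that $P(\mathbf j\in\mathcal N\mid B_{\mathbf j})$ and $P(\mathcal N=\{\mathbf j\}\mid B_{\mathbf j})$ both tend to $\pi_{\mathbf j}(g)$. By Lemma 2(i), shifting $x_{\mathbf j}$ by $e_n$ costs only $o(a_n)$. Lemma 1 now gives the limit for each $\mathbf j$. Summing over $\mathbf j$ gives the limits of $I_n$ and $P(R^\pm)/a_n$.

For $\mathbf j\ne\mathbf 0$, take $i=0$ in the definition of $\pi_{\mathbf j}$ and add over the $\ell$ with $j_\ell>0$. This shows that $\pi_{\mathbf j}>0$ requires $g>|\mathbf j|$, which proves the upper bound and the case $g\le1$.

For each of the $k$ vectors with $|\mathbf j|=1$, the form is at least the square of the component of $u$ along a unit vector of $V_1\cap V_0^\perp$. Equality holds if $V_0\subset V_1$. That square has the $\mathrm{Beta}(1/2,kd_0/2)$ law, which gives the remaining claims. ∎

### A.5. Proof of Theorem 2

Fix $\mathbf j$, $\ell$ and $i\ne j=j_\ell$. By (A.4),

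$$Q_{\ell j}-Q_{\ell i}=Q_{\mathbf j}\langle u_\ell,(I-P_i)u_\ell\rangle-2\sqrt{Q_{\mathbf j}}\,\langle P_iu_\ell,W_\ell^\perp\rangle-\|P_iW_\ell^\perp\|^2 .$$

Given $Q_{\mathbf j}$, its mean is

$$(Q_{\mathbf j}/d_{\mathbf j}-1)\{d_j-\operatorname{tr}(P_iP_j)\}+j-i .$$

The three terms have standard deviations $O(Q_{\mathbf j}/\sqrt N)$, $O(\sqrt{Q_{\mathbf j}})$ and $O(\sqrt N)$. Given $B_{\mathbf j}$, these are all $o_p(t_n)$ by Lemma 2(ii). With Lemma 3, we obtain

$$Q_{\ell j_\ell}-Q_{\ell i}=\frac{(1-\rho)t_n}{k}\{1+o_p(1)\}=\lambda\tau_n\{1+o_p(1)\}\quad\text{given }B_{\mathbf j}. \tag{A.5}$$

Note also that $e_n=o(t_n)$.

*Lower bound.* Let $m=0$ or $m<\tau$, and let $\mathbf j\in\{0,\dots,m\}^k$. Given $B_{\mathbf j}$, (A.5) shows that, with probability tending to one, no member of $\mathcal N$ has $\ell$th coordinate below $j_\ell$. By (A.3) and Lemma 2(i), $P(R^-\mid B_{\mathbf j})\to1$.

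For fixed $\mathbf j'\ne\mathbf j$, (A.5) and Lemma 2(ii) also give $P(B_{\mathbf j'}\mid B_{\mathbf j})\to0$. Bonferroni's inequality yields $P(R^-)\ge\{(1+m)^k-o(1)\}a_n$. This proves (i) and the lower bound in (ii).

*Upper bound.* Suppose that a member of $\mathcal N$ has $\ell$th coordinate $i\ge1$, and that $e_n\le\lambda i/4$. Then $(Q_{\ell i}-d_i)-(Q_{\ell0}-d_0)\ge\lambda i/2$ for large $n$. Bernstein's inequality for each chi-square variable bounds the probability of this by

$$2\exp\{-c\min(\lambda^2i^2/N,\ \lambda i)\}. \tag{A.6}$$

If $\tau<\infty$, then $\lambda\ge ct_n$. So (A.6) applies to every $i\ge1$ and is at most $2M^{-ci}$, by Lemma 2(ii). Thus $\mathcal N=\{\mathbf 0\}$ with probability tending to one. Moreover, for a large fixed $m_0$, we have $\mathcal N\subset\{0,\dots,m_0\}^k$ outside an event of probability $o(a_n)$.

If some $j_\ell>\tau$, then (A.5) with $i=0$ gives $P(\mathbf j\in\mathcal N\mid B_{\mathbf j})\to0$. Each of the other $(1+\lfloor\tau\rfloor)^k$ vectors contributes at most $\{1+o(1)\}a_n$ to $P(R^+)$. This matches the lower bound. Each of these vectors must therefore contribute $\{1+o(1)\}a_n$ to $P(p\le a_n)$, which proves the uniformity. ∎

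### A.6. Proof of Theorem 3

By (A.6), w.h.p. all members of $\mathcal N$ have coordinates at most $\sqrt N$. For $j\le\sqrt N$, put $\xi_{\ell j}=(Q_{\ell j}-d_j)/\sqrt{2kN}$, and let $\bar\xi_\ell$ be the average over these $j$. Define

$$G=\sum_\ell\bar\xi_\ell,\qquad\zeta_{\ell j}=\xi_{\ell j}-\bar\xi_\ell,\qquad v=(1-\rho)/k,\qquad s=\sqrt{\log n}.$$

Since $\operatorname{Cov}(Q_{\ell i},Q_{\ell j})=2\operatorname{tr}(P_iP_j)$, Lemma 3 gives $\operatorname{Var}G\to\rho$ and $\operatorname{Var}\zeta_{\ell j}\to v$. All covariances between distinct variables tend to zero, uniformly.

A fixed linear combination $F$ of boundedly many of these variables is a centred Gaussian quadratic form of operator norm $O(N^{-1/2})$. Hence

$$\log Ee^{sF}=\tfrac12s^2\operatorname{Var}F+O(s^3/\sqrt N).$$

Apply the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) along arbitrary sequences of indices. For any fixed number $h$ of distinct $\zeta$'s and any $y_0,\dots,y_h>0$, it gives

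$$P\{G>y_0s,\ \zeta_{(1)}>y_1s,\dots,\zeta_{(h)}>y_hs\}=n^{-y_0^2/(2\rho)-\sum_{i\ge1}y_i^2/(2v)+o(1)}, \tag{A.7}$$

uniformly in the indices. The same holds with any constraint omitted. Also, Lemma 2(ii) gives $x_{\mathbf j}-d_{\mathbf j}\sim\sqrt{2kN}\sqrt{2\gamma}\,s$ for the vectors $\mathbf j$ considered.

Define

$$\mathcal E=\min\Big\{\frac{y_0^2}{2\rho}+\sum_{\ell=1}^k\Big(\frac{y_\ell^2}{2v}-\frac\nu2\Big)_+:\ y_0,\dots,y_k\ge0,\ \sum_{\ell=0}^ky_\ell\ge\sqrt{2\gamma}\Big\}.$$

This is a variational problem of the type arising in the generalized random energy model (Derrida, 1985). By convexity and symmetry, there is a minimizer with $y_1=\dots=y_k$.

*Upper bound.* W.h.p. the event $R^+$ implies

$$G+\sum_\ell\max_{j\le\sqrt N}\zeta_{\ell j}\ge\{\sqrt{2\gamma}-o(1)\}s .$$

Divide the positive parts of these $k+1$ terms by $s$, cap them at $\sqrt{2\gamma}$, and round down to a fixed fine grid. At each grid point, apply (A.7), taking a union bound over $j$ for those $\ell$ with $y_\ell^2>v\nu$ and discarding the other $\ell$. Letting the mesh tend to zero gives $P(R^+)\le n^{-\mathcal E+o(1)}$.

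*Lower bound.* Let $J_0=\lfloor\sqrt N/\log^2n\rfloor$, and choose $y_0,y>0$ with $y_0+ky>\sqrt{2\gamma}$. For $\mathbf j\in\{1,\dots,J_0\}^k$, put

$$E_{\mathbf j}=\{G>y_0s,\ \zeta_{\ell j_\ell}>ys\text{ for all }\ell\}.$$

Every $\mathbf j'\in\mathcal N$ satisfies

$$Q_{\mathbf j'}-d_{\mathbf j'}\ge Q_{\mathbf j}-d_{\mathbf j}-\lambda|\mathbf j|-ke_n,$$

and the last two terms are $o(\sqrt N)$. So w.h.p. $\bigcup E_{\mathbf j}$ implies $R^-$.

Write $w_0=n^{-y_0^2/(2\rho)}$ and $w=J_0n^{-y^2/(2v)}$. Group pairs $(\mathbf j,\mathbf j')$ by the number $h$ of coordinates in which they differ. Then (A.7) gives

$$\sum_{\mathbf j}P(E_{\mathbf j})=n^{o(1)}w_0w^k,\qquad\sum_{\mathbf j,\mathbf j'}P(E_{\mathbf j}\cap E_{\mathbf j'})\le n^{o(1)}w_0w^k\sum_{h=0}^kw^h .$$

By the Cauchy–Schwarz inequality, $P(\bigcup E_{\mathbf j})\ge n^{o(1)}w_0\min(1,w)^k$. Optimizing over $y_0$ and $y$ gives $P(R^-)\ge n^{-\mathcal E+o(1)}$.

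It remains to evaluate $\mathcal E$. With $z=ky$,

$$\mathcal E=\min_{0\le z\le\sqrt{2\gamma}}\left[\frac{(\sqrt{2\gamma}-z)^2}{2\rho}+\Big\{\frac{z^2}{2(1-\rho)}-\frac{k\nu}2\Big\}_+\right].$$

In the three stated ranges, the minimizers are $\sqrt{2\gamma}$, $\sqrt{k\nu(1-\rho)}$ and $(1-\rho)\sqrt{2\gamma}$, respectively. Substitution gives $\gamma-\mathcal E=\Psi$. ∎

### A.7. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Taking $\mathbf j=\mathbf 0$ in (A.3) and using Lemma 2(i) gives $P(R^-)\ge\{1-o(1)\}a_n$.

For the upper bound, nesting gives $Q_{\ell i}-Q_{\ell0}\sim\chi^2_i$, and $P(\chi^2_i\ge\lambda i/2)\le e^{-\lambda i/8}$ for large $n$. Put $m=\lceil m_0+2e_n/\lambda\rceil$, with $m_0$ a large constant. Since $\lambda\ge\log n$, we have $\mathcal N\subset\{0,\dots,m\}^k$ outside an event of probability $o(a_n)$. Passing to subsequences, there are two cases.

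If $e_n\le1$, then $m$ is bounded. For $j_\ell\ge1$, the conditional mean of $Q_{\ell j_\ell}-Q_{\ell0}$ given $Q_{\mathbf j}$ is $j_\ell Q_{\mathbf j}/d_{\mathbf j}$. Given $B_{\mathbf j}$, this is $O_p(1+\log n/N)=o_p(\lambda)$. Thus $P(\mathbf j\in\mathcal N\mid B_{\mathbf j})\to0$ for $\mathbf j\ne\mathbf 0$, and $P(R^+)\le\{1+o(1)\}a_n$.

If $e_n>1$, then $\sqrt N>n^\kappa$. W.h.p., for all $\mathbf j\in\{0,\dots,m\}^k$,

$$Q_{\mathbf j}-Q_{\mathbf 0}\le C(m+\log n)=o(n^{-\kappa/2}\sqrt N).$$

Since $x_{\mathbf j}\ge x_{\mathbf 0}$, Lemma 2(i) gives the same upper bound. ∎

**Proof of Corollary 1.** In each setting we have shown that $P(R^\pm)\sim Ia_n$. For any fixed number $h$ of markers, Lemma 1 makes the corresponding events $R^\pm$ independent across markers. The probability that all $h$ are rejected is therefore $\{1+o(1)\}(Ia_n)^h+O(n^{-A})$, with $A$ arbitrarily large. The $h$th factorial moment of the number of discoveries thus tends to $(aI)^h$, which gives the Poisson limit. ∎
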